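# Good Pairs in VC Classes: The Optimal Exponent Is $d-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Medrano Martín del Campo characterized VC classes by the existence of symmetric $\epsilon$-good pairs of linear size. In VC dimension $d$, the pairs obtained there keep a $2^{-d-1}$ fraction of the points and an $\epsilon^d2^{-d-1}$ fraction of the hypotheses. We show that, for all $d\ge1$ and $\epsilon\in(0,1/2)$, one can keep an $\Omega(d^{-3})$ fraction of the points and an $\Omega(d^{-3}(\epsilon(1-\epsilon))^{d-1})$ fraction of the hypotheses. When $\epsilon$ is small in terms of $d$, projective spaces show that the product of the two fractions cannot exceed $44d^2\epsilon^{d-1}$. In that range the optimal product is therefore $\epsilon^{d-1}$, up to a factor polynomial in $d$. We also bound the cost of keeping more hypotheses. For example, if a fraction independent of $\epsilon$ must be kept, then the optimal exponent of $\epsilon$ for the points is $(1-O(1/d))2^d$.

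**Keywords and phrases** VC dimension, good pairs, antigood sets, Haussler Packing Lemma, spanning paths, projective spaces

## 1 Introduction

A hypothesis class $(X,\mathcal H)$ is a bipartite graph between points and hypotheses, and its learning-theoretic dimensions govern how large the nearly homogeneous pieces of this graph are. Finite Littlestone dimension is equivalent to the existence of linear-sized *good sets*, on which every vertex of the other side is nearly constant [10, 11]. Medrano Martín del Campo [12, Theorem 15] proved that finite VC dimension is equivalent to the existence of linear-sized *good pairs*, in which each vertex is nearly constant on the opposite member of the pair.

That paper finds good pairs in three ways: by a splitting tree, by Haussler's Packing Lemma, and by the VC Regularity Lemma. In dimension $d$, the first two keep a fraction of order $\epsilon^d$ of the hypotheses and lose a further factor exponential in $d$. The third has exponent $2d+1$. Question 5 in [12, Section 10] asks for a method that improves on the packing bound.

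We give such a method. It lowers the exponent to $d-1$, which is optimal in every dimension. For $\epsilon\le1/d$ it also replaces the exponential loss by a polynomial one. We then show that a smaller exponent for the hypotheses is possible only at a large cost in points, and we estimate that cost from both sides.

### Prior and Related Work

Apart from [12], the closest results are Haussler's Packing Lemma [9] and the regularity lemma that Fox, Pach and Suk [7] derived from it. We know of no earlier bound for good pairs with hypothesis exponent below $d$ and a constant fraction of the points, except for $d=1$. In that case such a bound follows from the known structure of one-dimensional classes [1, 2].

For graphs of VC dimension $d$, Nguyen, Scott and Seymour [14] found nearly homogeneous *sets* of relative size polynomial in $\epsilon$. Hanneke and Shaeiri [8] recently obtained size $\epsilon^{O(d)}$, which is optimal up to a constant factor in the exponent. Here we study pairs, and determine the exponent exactly.

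Several of our ingredients are borrowed.

- Short spanning paths in set systems go back to Welzl [17] and Chazelle and Welzl [4]. Alon, Moran and Yehudayoff [2] used these paths, and the spectrum of projective spaces, to study sign rank.
- Splitting trees are compared with shattering in [12], and earlier by Mendelson and Vershynin [13]. Subclasses with small regions of disagreement are joined, for a different purpose, in [8].
- Section 7 uses greedy embedding in the tradition of Erdős, Hajnal and Pach [5, 6]. It also uses sparse random graphs as examples of bounded VC dimension, as in [7].

The new step is a potential function on the cells of a random sample. When there is no large good pair, this potential satisfies a Sauer–Shelah bound one dimension lower than expected.

## 2 Paper Overview

Section 3 fixes the definitions and Section 4 states the results. Section 5 constructs large good pairs, and Section 6 shows that projective spaces have no substantially larger ones. Section 7 treats the tradeoff between the two sides. Section 8 compares the bounds with earlier ones, and Section 9 lists open questions. The standard results that we use are stated in Appendix A.

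## 3 Background

### 3.1 Notation

A hypothesis class is a set $\mathcal H\subseteq\{0,1\}^X$. A point $x$ and a hypothesis $h$ are *adjacent* if $h(x)=1$. Throughout, $A\subseteq X$ and $B\subseteq\mathcal H$ are finite and nonempty, and $\mu$ and $\nu$ are the uniform probability measures on $A$ and $B$. We write $e(A,B)$ for the number of adjacent pairs, and call $e(A,B)/(|A||B|)$ the *density* of $(A,B)$. For $h,h'\in B$ and $C\subseteq B$, put

$$\operatorname{dist}(h,h')=\mu\{x:h(x)\ne h'(x)\},\qquad \operatorname{Dis}(C)=\{x\in A: g(x)\ne g'(x)\text{ for some }g,g'\in C\}.$$

Finally, $[n]=\{1,\dots,n\}$ and $\binom m{\le d}=\sum_{i=0}^d\binom mi$.

▶ **Definition 1.** A set $S\subseteq X$ is *shattered* if every function $S\to\{0,1\}$ extends to a member of $\mathcal H$. The *VC dimension* $\mathrm{VC}(\mathcal H)$ is the supremum of the sizes of finite shattered sets.

### 3.2 Good pairs and antigood sets

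The next two definitions are from [12]. Let $\epsilon\in(0,1/2)$.

▶ **Definition 2.** A vertex is *$\epsilon$-balanced* on a nonempty finite set from the other side if the fraction of that set adjacent to it lies in $[\epsilon,1-\epsilon]$. For nonempty $C\subseteq B$, the *antigood set* $\operatorname{Anti}(C,\epsilon)$ consists of the points of $A$ that are $\epsilon$-balanced on $C$. A set is *$\epsilon$-good for* a second set if no vertex of the second is $\epsilon$-balanced on the first. A pair is *symmetric $\epsilon$-good* if each member is $\epsilon$-good for the other.

Note that $\operatorname{Anti}(C,\epsilon)\subseteq\operatorname{Dis}(C)$.

▶ **Definition 3.** The class has *$(c_1,c_2,\epsilon)$-good sampling* if, for all $A$ and $B$, there is a symmetric $\epsilon$-good pair $A'\subseteq A$, $B'\subseteq B$ with $|A'|\ge c_1|A|$ and $|B'|\ge c_2|B|$.

In this paper $c_1$ always refers to points and $c_2$ to hypotheses.

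## 4 Contributions of this work

### 4.1 The size of good pairs

Our main result is the following.

▶ **Theorem 4.** *Let $d\ge1$.*

**(a)** *For every $\epsilon\in(0,1/2)$, every class of VC dimension at most $d$ has $(c_1,c_2,\epsilon)$-good sampling with*
$$c_1=\frac1{72\,d^3},\qquad c_2=\frac{(\epsilon(1-\epsilon))^{d-1}}{10^8\,d^3}.$$

**(b)** *There are a class $\mathcal P_d$ of VC dimension $d$ and a number $\epsilon_0(d)>0$ such that, if $\epsilon<\epsilon_0(d)$ and $\mathcal P_d$ has $(c_1,c_2,\epsilon)$-good sampling, then*
$$c_1c_2\le44\,d^2\epsilon^{d-1}.$$

For $\epsilon\le1/d$ we have $(1-\epsilon)^{d-1}\ge1/e$. So for small $\epsilon$ the two bounds on $c_1c_2$ differ by a factor polynomial in $d$ and independent of $\epsilon$.

### 4.2 Large sets with small antigood sets

The exponent $d-1$ persists when the set of hypotheses must be good for almost all points.

▶ **Theorem 5.** *Let $\mathrm{VC}(\mathcal H)\le d$ with $d\ge1$, let $\eta\in(0,1)$, and let $0<\epsilon\le\eta^d/(1100d)$. For all $A$ and $B$ there is $B'\subseteq B$ with*
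$$|B'|\ge\frac{\eta^d\epsilon^{d-1}}{1100\,d}|B|\qquad\text{and}\qquad|\operatorname{Anti}(B',\epsilon)|\le\eta|A|.$$

### 4.3 Trading points for hypotheses

▶ **Theorem 6.** *Let $d\ge2$ and $0\le b\le d-2$ be integers, and put $U=\sum_{i=b+1}^d\binom di$.*

**(a)** *There is $c=c(d)>0$ such that, for every $\epsilon\in(0,1/2)$, every class of VC dimension at most $d$ has $(c\epsilon^U,c\epsilon^b,\epsilon)$-good sampling.*

**(b)** *Let $a\ge0$ and $c>0$. Suppose that, for all sufficiently small $\epsilon$, every class of VC dimension at most $d$ has $(c\epsilon^a,c\epsilon^b,\epsilon)$-good sampling. Then*
$$a+1\ge U\cdot\max\left\{\frac1{b+2},\ 1-\frac{2b+1}d\right\}.$$

Thus the exponent $U$ is asymptotically optimal when $b=o(d)$. For $b=0$, the optimal exponent is $(1-O(1/d))2^d$.

## 5 Proof of Theorems 4(a) and 5

Throughout this section, $\mathrm{VC}(\mathcal H)\le d$ and $d\ge1$.

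### 5.1 Two preliminary lemmas

Lemma 18 of [12] makes a good pair symmetric at the price of doubling $\epsilon$, which would cost us a factor $2^{d-1}$. The following variant allows an arbitrarily small increase.

▶ **Lemma 7.** *Let $0<\delta<\epsilon<1/2$ and $\theta=1-\delta/\epsilon$.*

**(i)** *If $(A,B)$ has density at most $\delta$ or at least $1-\delta$, then it contains a symmetric $\epsilon$-good pair $(A',B')$ with $|A'|\ge\theta|A|$ and $|B'|\ge\theta|B|$.*

**(ii)** *If $B$ is $\delta$-good for $A$, then the same holds with $|A'|\ge\theta|A|/2$ and $|B'|\ge\theta|B|$.*

**Proof.** For (i), we may assume by complementation that the density is at most $\delta$. Choose $A'\subseteq A$ and $B'\subseteq B$ to maximize $\epsilon|A'||B'|-e(A',B')$ and, subject to that, to minimize $|A'|+|B'|$. Comparison with $(A,B)$ gives $\epsilon|A'||B'|\ge(\epsilon-\delta)|A||B|$, which implies both size bounds. If a vertex of the pair were adjacent to at least an $\epsilon$ fraction of the opposite member, deleting it would not decrease the objective. Hence there is no such vertex, and the pair is symmetric $\epsilon$-good.

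For (ii), each point of $A$ is adjacent to less than a $\delta$ fraction or more than a $1-\delta$ fraction of $B$. Keep the points of the more common kind and apply (i). ◀

The next lemma is the standard spanning path bound (see [2, 4, 17]). We include a proof because we need a constant independent of $d$.

▶ **Lemma 8.** *Any $N\ge1$ members of $B$ can be ordered as $h_1,\dots,h_N$ so that*
$$\sum_{i=2}^N\operatorname{dist}(h_{i-1},h_i)\le64N^{1-1/d}.$$

**Proof.** Suppose $d=1$. Fix one of the given hypotheses, $g$, and let $S_x$ be the set of those that differ from $g$ at $x$. Any two sets $S_x,S_y$ are nested or disjoint, since otherwise $\{x,y\}$ is shattered. Hence there is an ordering in which every $S_x$ is an interval. Each point then distinguishes at most two consecutive pairs, so the sum is at most $2$.

Suppose $d\ge2$. By Theorem 15, among any $n\ge2$ hypotheses there are two at distance at most
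$$2e\,(e(d+1)/n)^{1/d}\le16n^{-1/d}.$$
Remove one of them, order the others recursively, and reinsert it next to its partner. By the triangle inequality, this adds at most $32n^{-1/d}$ to the sum. The total is at most $32\sum_{n=2}^Nn^{-1/d}\le64N^{1-1/d}$. ◀

### 5.2 The potential

Fix $A$, $B$, $\epsilon\in(0,1/2)$ and $\eta,\rho\in(0,1)$. We study the consequences of the following assumption:

$$\text{every }C\subseteq B\text{ with }\nu(C)\ge\rho\text{ has }\mu(\operatorname{Anti}(C,\epsilon))>\eta.\tag{$*$}$$

A sequence $x_1,\dots,x_m\in A$ partitions any $C\subseteq B$ into nonempty *cells*, according to the trace $(h(x_1),\dots,h(x_m))$. Draw the $x_i$ independently from $\mu$, and define
$$\Psi_m(C)=\mathbb E\sum_{D\text{ a cell of }C}\min\{\nu(D),\rho\}.$$
The Sauer–Shelah Lemma (Theorem 14) gives
$$\Psi_m(B)\le\rho\binom m{\le d}.\tag{1}$$
Under $(*)$ we can gain a dimension by merging cells along a short path.

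▶ **Lemma 9.** *If $(*)$ holds and $m\ge3d$, then $\displaystyle\Psi_m(B)\le\frac{262\rho}\eta\binom m{d-1}$.*

**Proof.** We prove the bound for each fixed sample. Let $C_1,\dots,C_N$ be the cells of $B$, so $N\le\binom m{\le d}$. Choose $h_i\in C_i$, and index the cells so that the $h_i$ are ordered as in Lemma 8. Define
$$w_i=\mu(\operatorname{Dis}(C_i))+\operatorname{dist}(h_{i-1},h_i),\qquad W=\sum_{i=1}^Nw_i,$$
where the distance term is omitted for $i=1$.

We first bound $W$. Fix $x\in A$ and consider the cells with $x\in\operatorname{Dis}(C_i)$. There are none if $x$ is a sample point. Otherwise their traces cannot shatter $d$ sample points, because these points together with $x$ would be shattered by $\mathcal H$. By Theorem 14 there are at most $\binom m{\le d-1}$ such cells. Averaging over $x$, we get
$$W\le\binom m{\le d-1}+64\binom m{\le d}^{1-1/d}.$$
Since $m\ge3d$, we have $\binom m{i-1}\le\frac12\binom mi$ for $1\le i\le d$, so $\binom m{\le k}\le2\binom mk$ for $k\le d$. Also, the factors in $\binom md=\prod_{i=1}^d\frac{m-i+1}i$ decrease with $i$, so $\binom md^{1-1/d}\le\binom m{d-1}$. Therefore $W\le130\binom m{d-1}$.

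Now cut $[N]$ into consecutive blocks, ending a block as soon as its total weight exceeds $\eta$. The last block may have smaller weight. The number of blocks is at most
$$1+\frac W\eta\le\frac{131}\eta\binom m{d-1}.$$

Consider a block $\{r,\dots,s\}$, and let $C=C_r\cup\dots\cup C_{s-1}$, which may be empty. A point of $\operatorname{Dis}(C)$ either lies in $\operatorname{Dis}(C_i)$ for some $r\le i<s$, or distinguishes $h_{i-1}$ from $h_i$ for some $r<i<s$. Thus
$$\mu(\operatorname{Dis}(C))\le w_r+\dots+w_{s-1}\le\eta,$$
and $(*)$ forces $\nu(C)<\rho$. The cell $C_s$ contributes at most $\rho$ to the potential. Each block therefore contributes at most $2\rho$, and the lemma follows. ◀

In the other direction, $(*)$ says that large cells are often split in a balanced way. By concavity, the potential grows most slowly when each such split has proportions exactly $\epsilon$ and $1-\epsilon$.

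▶ **Lemma 10.** *If $(*)$ holds, then for every $m\ge0$,*
$$\Psi_m(B)\ge\sum_{i+j+k=m}\frac{m!}{i!\,j!\,k!}(1-\eta)^i\eta^{j+k}\min\{(1-\epsilon)^j\epsilon^k,\rho\}.\tag{2}$$

**Proof.** Define functions on $[0,1]$ by $G_0(v)=\min\{v,\rho\}$ and
$$G_{m+1}(v)=(1-\eta)G_m(v)+\eta G_m((1-\epsilon)v)+\eta G_m(\epsilon v).$$
By induction, $G_m$ is concave and $G_m(v)=v$ for $v\le\rho$. Expanding the recursion shows that $G_m(1)$ is the right side of (2).

We prove by induction on $m$ that $\Psi_m(C)\ge G_m(\nu(C))$ for all $C\subseteq B$. Equality holds if $m=0$ or $C=\varnothing$. For the inductive step, let $v=\nu(C)>0$, let $p_x$ be the fraction of $C$ adjacent to $x$, and put
$$f(p)=G_m(pv)+G_m((1-p)v).$$
Conditioning on the first sample point gives $\Psi_{m+1}(C)\ge\mathbb E_{x\sim\mu}f(p_x)$.

If $v<\rho$, then $f$ is constantly equal to $v=G_{m+1}(v)$. Suppose $v\ge\rho$. The function $f$ is concave and symmetric about $1/2$. Hence $f\ge f(0)$ on $[0,1]$, and $f\ge f(\epsilon)\ge f(0)$ on $[\epsilon,1-\epsilon]$. By $(*)$,
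$$\mathbb E_xf(p_x)\ge(1-\eta)f(0)+\eta f(\epsilon)=G_{m+1}(v).\qquad◀$$

### 5.3 Completing the proofs

**Proof of Theorem 5.** Put $\rho=\eta^d\epsilon^{d-1}/(1100d)$. If the theorem fails, then $(*)$ holds. Let $p=\eta\epsilon$ and $m=\lceil1/p\rceil+d-1$. The assumption on $\epsilon$ gives $m\ge3d$ and $\epsilon^d\le\rho$.

Keep only the terms with $k=d$ in (2). In these terms the minimum equals $(1-\epsilon)^j\epsilon^d$, so the binomial theorem gives
$$\Psi_m(B)\ge\binom mdp^d(1-p)^{m-d}.$$
We have $\binom md=\binom m{d-1}\lceil1/p\rceil/d$. As $p\le1/2$, we also have $(1-p)^{m-d}\ge(1-p)^{1/p}\ge1/4$. Combining this with Lemma 9,
$$\frac{p^{d-1}}{4d}\binom m{d-1}\le\Psi_m(B)\le\frac{262\rho}\eta\binom m{d-1}.$$
Hence $\rho\ge\eta^d\epsilon^{d-1}/(1048d)$, contrary to the choice of $\rho$. ◀

When $\epsilon$ is at least of order $1/d$, extra factors of $\epsilon$ cost only a polynomial in $d$, and (1) suffices.

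▶ **Lemma 11.** *For all $A$, $B$ and $\epsilon\in(0,1/2)$, there is $B'\subseteq B$ with*
$$\nu(B')\ge\epsilon^{d+1}(1-\epsilon)^d\qquad\text{and}\qquad\mu(\operatorname{Anti}(B',\epsilon))\le1-\frac1{2(d+2)^2}.$$

**Proof.** Otherwise $(*)$ holds with $\rho=\epsilon^{d+1}(1-\epsilon)^d$ and $\eta=1-1/(2(d+2)^2)$. Take $m=2d+1$, and keep the terms of (2) with $i=0$ and $k\le d+1$. Since $\epsilon<1-\epsilon$, the minimum equals $\rho$ in each of them. As $\binom m{d+1}\ge\binom mk$ for all $k$, we get
$$\Psi_m(B)\ge\eta^m\rho\binom m{\le d+1}\ge\eta^m\,\frac{d+2}{d+1}\,\rho\binom m{\le d}.$$
But $\eta^m\ge1-\frac{2d+1}{2(d+2)^2}>\frac{d+1}{d+2}$, which contradicts (1). ◀

**Proof of Theorem 4(a).** Fix $A$ and $B$, and let $\delta=\epsilon d/(d+1)$. Recall that $(d/(d+1))^d\ge1/e$.

If $\delta\le1/(3000d)$, apply Theorem 5 with error $\delta$ and $\eta=d/(d+1)$. This is allowed because $1100e<3000$. It gives a set of measure at least $\delta^{d-1}/(3000d)$ that is $\delta$-good for at least a $1/(d+1)$ fraction of $A$. If $\delta>1/(3000d)$, apply Lemma 11 with error $\delta$ instead.

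In both cases we obtain $A_1\subseteq A$ and $B_1\subseteq B$ such that $B_1$ is $\delta$-good for $A_1$, and
$$\mu(A_1)\ge\frac1{18d^2},\qquad\nu(B_1)\ge\frac{\delta^{d-1}(1-\delta)^d}{(3000d)^2}\ge\frac{(\epsilon(1-\epsilon))^{d-1}}{18e\cdot10^6\,d^2}.$$
Apply Lemma 7(ii) to $(A_1,B_1)$, with $\theta=1/(d+1)\ge1/(2d)$. Since $36e<100$, the resulting pair has the required sizes. ◀

At the expense of the dependence of $c_2$ on $d$, we can keep almost half of the points.

▶ **Corollary 12.** *Let $\eta\in(0,1/2)$ and $0<\epsilon\le\eta^{d-1}/(1100d)$. Every class of VC dimension at most $d$ has $(c_1,c_2,\epsilon)$-good sampling with $c_1=\frac12-\eta$ and $c_2=\eta^{2d-1}\epsilon^{d-1}/(2200d)$.*

**Proof.** Apply Theorem 5 with error $\delta=\eta\epsilon$, delete the antigood set, and apply Lemma 7(ii) with $\theta=1-\eta\ge1/2$. The fraction of points that remains is at least $(1-\eta)^2/2\ge\frac12-\eta$. ◀

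## 6 Analysis of projective spaces

For a prime $q$, let $X_q$ be the set of points of the $d$-dimensional projective space over $\mathbb F_q$, and let $\mathcal H_q$ be its set of hyperplanes. Let $\mathcal P_d=\bigcup_q\mathcal H_q$, viewed as a class on the disjoint union of the sets $X_q$.

This class has VC dimension $d$. Any $d$ linearly independent points of one $X_q$ are shattered. Suppose that $d+1$ points were shattered. They would lie on a common hyperplane of some $X_q$, and so be linearly dependent. But each would also lie outside a hyperplane containing the others, which makes them independent.

▶ **Proposition 13.** *If $\mathcal P_d$ has $(c_1,c_2,\epsilon)$-good sampling and $q$ is a prime with $\epsilon(q+1)<1$, then*
$$c_1c_2\le\frac{q^{-(d-1)}}{(1-\epsilon(q+1))^2}.$$

**Proof.** Take $A=X_q$ and $B=\mathcal H_q$. Put $k=(q^d-1)/(q-1)\ge q^{d-1}$. Both sides have $n=qk+1$ elements, every vertex has $k$ neighbors, and two distinct hyperplanes share $k-q^{d-1}$ points. The density $p=k/n$ lies in $[1/(q+1),1/2]$. The incidence matrix $M$, with rows indexed by points, satisfies
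$$M^{\mathsf T}M=q^{d-1}I+(k-q^{d-1})J,$$
where $J$ is the all-ones matrix.

Let $(A',B')$ be symmetric $\epsilon$-good, and let $p_x$ be the fraction of $B'$ adjacent to $x$. The vector $z=\mathbf 1_{B'}-(|B'|/n)\mathbf 1$ satisfies $Jz=0$ and $\|z\|^2\le|B'|$. Hence
$$|B'|^2\sum_{x\in A}(p_x-p)^2=\|Mz\|^2\le q^{d-1}|B'|.$$
Since $\epsilon<p\le1/2$, every $x\in A'$ has $|p_x-p|\ge p-\epsilon$. Therefore
$$\frac{|A'||B'|}{n^2}\le\frac{q^{d-1}}{n^2(p-\epsilon)^2}=\frac{q^{d-1}}{k^2(1-\epsilon/p)^2}\le\frac{q^{-(d-1)}}{(1-\epsilon(q+1))^2}.\qquad◀$$

**Proof of Theorem 4(b).** By the prime number theorem, for all sufficiently small $\epsilon$ there is a prime $q$ with
$$\frac d{(d+1)\epsilon}\le q\le\frac{2d+1}{(2d+2)\epsilon}-1.$$
Proposition 13 gives $c_1c_2\le e(2d+2)^2\epsilon^{d-1}\le44d^2\epsilon^{d-1}$. ◀

## 7 Proof of Theorem 6

### 7.1 Finding the pair

If there is no suitable pair, we shatter $d+1$ points in two stages. Hypotheses realizing the patterns with many ones are chosen before the points. The remaining patterns are secured while the points are chosen.

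**Proof of Theorem 6(a).** Put
$$n=d+1,\qquad\gamma=\frac{2^{-n-4}}n,\qquad K=2^{2^n},\qquad\kappa=\frac{2^{-n-2}}K,\qquad\delta=\frac\epsilon2.$$
Given $A$ and $B$, first apply Theorem 4(a) with error $\gamma$. Discard at most half of the remaining points, and complement all hypotheses if necessary. At the cost of factors depending only on $d$, we may thus assume that every point of $A$ is adjacent to less than a $\gamma$ fraction of $B$.

By Lemma 7(i), it suffices to find a pair $(A',B')$ of density less than $\delta$ with $\mu(A')\ge\kappa\delta^U$ and $\nu(B')\ge\kappa\delta^b$. Suppose instead that
$$\text{every pair with }\mu(A')\ge\kappa\delta^U\text{ and }\nu(B')\ge\kappa\delta^b\text{ has density at least }\delta.\tag{3}$$

*Stage 1.* Start with $A_1=\dots=A_n=A$, and process the sets $S\subseteq[n]$ with $|S|\ge b+2$ one at a time. For each $S$, choose $h_S\in B$ whose fraction of neighbors in every current $A_i$ lies in $[\delta,1/2]$. Then replace $A_i$ by $A_i\cap h_S^{-1}(1)$ if $i\in S$, and by $A_i\cap h_S^{-1}(0)$ otherwise.

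Each $i$ belongs to exactly $U$ of these sets, and there are at most $2^n$ steps. So $\mu(A_i)\ge\delta^U/K$ at all times. To see that $h_S$ exists, fix $i$. By (3), the hypotheses adjacent to less than a $\delta$ fraction of $A_i$ have measure less than $\kappa$. By Markov's inequality, those adjacent to more than half of $A_i$ have measure at most $2\gamma$. Since $n(\kappa+2\gamma)<1$, some hypothesis works for all $i$.

The sets $A_i$ are now fixed. Let $B^*$ consist of the hypotheses adjacent to at most a $2n\gamma$ fraction of each $A_i$. Markov's inequality gives $\nu(B^*)\ge1/2$.

*Stage 2.* We choose $x_i\in A_i$ for $i=1,\dots,n$ in turn. For $T\subseteq[i]$, let
$$C^i_T=\{h\in B^*:\text{ for all }j\le i,\ h(x_j)=1\iff j\in T\}.$$
We maintain
$$\nu(C^i_T)\ge2^{-i-1}\delta^{|T|}\qquad\text{whenever }|T|\le b+1.\tag{4}$$
This holds for $i=0$. To pass from $i<n$ to $i+1$, it suffices that $x_{i+1}$ be adjacent to

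- at most half of $C^i_T$ whenever $|T|\le b+1$, and
- at least a $\delta$ fraction of $C^i_T$ whenever $|T|\le b$.

Fix $T$. Since $C^i_T\subseteq B^*$, Markov's inequality shows that the first requirement excludes at most a $4n\gamma=2^{-n-2}$ fraction of $A_{i+1}$. If $|T|\le b$, then $\nu(C^i_T)\ge\kappa\delta^b$. By (3), the second requirement then excludes a set of measure less than $\kappa\delta^U\le2^{-n-2}\mu(A_{i+1})$. There are at most $2^n$ sets $T$, so at least half of $A_{i+1}$ is available.

Now every pattern on $x_1,\dots,x_n$ is realized. Those with at least $b+2$ ones are realized by the hypotheses $h_S$, and the others by (4). So the $x_i$ are distinct and form a shattered set of size $d+1$, a contradiction. ◀

### 7.2 A random obstruction

**Proof of Theorem 6(b).** Define
$$L=\frac1d\sum_{j=b+2}^{d+1}(j-b-1)\binom{d+1}j=\frac{d+1}d\sum_{i=b+1}^d\frac{i-b}{i+1}\binom di.$$
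The second expression gives $L\ge U/(b+2)$. Extending the first sum to all $0\le j\le d+1$ adds only nonpositive terms, so $L\ge2^d(1-(2b+1)/d)$. Since $U\le2^d$, it suffices to prove $a+1\ge L$.

Suppose that $a+1<L$. Choose $\theta>0$ so small that $u=a+1+2\theta$ and $t=b+1+2\theta$ satisfy
$$du<E:=\sum_{j=b+2}^{d+1}(j-t)\binom{d+1}j.$$
Let $\epsilon\to0$ with all other parameters fixed. Take $M=\lceil\epsilon^{-u}\rceil$ points and $N=\lceil\epsilon^{-t}\rceil$ hypotheses, and make each pair adjacent independently with probability $2\epsilon$.

To shatter a given set of $d+1$ points, we need a different hypothesis containing each of its subsets of size at least $b+2$. The expected number of shattered $(d+1)$-sets is therefore at most
$$M^{d+1}\prod_{j=b+2}^{d+1}\big(N(2\epsilon)^j\big)^{\binom{d+1}j}=M\cdot O(\epsilon^{E-du})=o(M).$$
With probability $1-o(1)$ there are at most $M/2$ of them.

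Let $k=\lceil\epsilon^{-1-\theta}\rceil$. By Theorem 16, the probability that some $k$ points and $k$ hypotheses have density outside $(\epsilon,3\epsilon)$ is at most
$$2(MN)^ke^{-\epsilon k^2/6}=o(1),$$
because $\epsilon k\ge\epsilon^{-\theta}$ and $\log(MN)=O(\log(1/\epsilon))$.

Fix an outcome with at most $M/2$ shattered $(d+1)$-sets and no such exceptional pair. By averaging, every pair with both sides of size at least $k$ has density in $(\epsilon,3\epsilon)$. Delete one point from each shattered $(d+1)$-set, leaving a set $A$ of at least $M/2$ points. To make the hypotheses distinct, give each a private point outside $A$. A private point belongs to no shattered set of size at least two. We obtain a class $B$ of $N$ hypotheses with VC dimension at most $d$.

By assumption, $(A,B)$ contains a symmetric $\epsilon$-good pair $(A',B')$. For small $\epsilon$, its sides satisfy
$$|A'|\ge\tfrac c2\,\epsilon^{-1-2\theta}\ge2k,\qquad|B'|\ge c\,\epsilon^{-1-2\theta}\ge k.$$
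Some set consisting of at least half of $A'$ has density less than $\epsilon$ or greater than $1-\epsilon$ to $B'$. For $\epsilon<1/4$ this is a contradiction. ◀

## 8 Comparison with earlier bounds

The table lists the guaranteed fractions in VC dimension $d$. Implied constants are absolute unless a subscript is shown.

| Method | Points | Hypotheses |
|---|---|---|
| Splitting tree [12, Corollary 19] | $2^{-d-1}$ | $2^{-d-1}\epsilon^d$ |
| Haussler packing [12, Section 8] | $\Omega(1)$ | $(\Omega(\epsilon))^d$ |
| VC regularity [12, Section 9] | $\Omega_d(\epsilon^{2d+1})$ | $\Omega_d(\epsilon^{2d+1})$ |
| Theorem 4(a) | $\Omega(d^{-3})$ | $\Omega(d^{-3}(\epsilon(1-\epsilon))^{d-1})$ |
| Corollary 12, for small $\epsilon$ | $\frac12-\eta$ | $\Omega_{d,\eta}(\epsilon^{d-1})$ |

For all $d$ and $\epsilon$, the product of the fractions in Theorem 4(a) is $\Omega(2^d/(d^6\epsilon))$ times the product in the first row. We have not optimized the absolute constants, so the first row remains numerically better when $d$ is small and $\epsilon$ is moderate.

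## 9 Concluding remarks

Let $P(d,\epsilon)$ be the supremum of $c_1c_2$ over the pairs for which all classes of VC dimension at most $d$ have $(c_1,c_2,\epsilon)$-good sampling. Three questions remain open.

1. For small $\epsilon$, Theorem 4 places $P(d,\epsilon)/\epsilon^{d-1}$ between $\Omega(d^{-6})$ and $O(d^2)$. What is its order in $d$?
2. Fix $\epsilon$ and a prime $q<1/\epsilon-1$. As $d\to\infty$, Theorem 4(a) and Proposition 13 place $P(d,\epsilon)^{1/d}$ between $\epsilon(1-\epsilon)-o(1)$ and $1/q+o(1)$. Can the factor $1-\epsilon$ be removed?
3. What is the exact exponent in Theorem 6?

## A Appendix: referenced and used results

▶ **Theorem 14** (Sauer–Shelah Lemma [15, 16])**.** *A class of VC dimension at most $d$, where $d\ge0$, has at most $\binom m{\le d}$ distinct restrictions to any set of at most $m$ points.*

▶ **Theorem 15** (Haussler's Packing Lemma [9])**.** *Let $A$ be finite, $d\ge1$ and $r\in(0,1]$. If $\mathcal F\subseteq\{0,1\}^A$ has VC dimension at most $d$, and any two of its members differ on at least $r|A|$ points, then $|\mathcal F|\le e(d+1)(2e/r)^d$.*

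▶ **Theorem 16** (Chernoff bound, see [3])**.** *If $Z$ is a binomial random variable with mean $\lambda$, then $\Pr[|Z-\lambda|\ge\lambda/2]\le2e^{-\lambda/12}$.*
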